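# An exponential lower bound for black-box minimization of slack-free merit functions of strongly monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A strongly monotone problem in $N$ variables with condition number $\kappa$ can be solved with a number of operator evaluations that is polynomial in $N$, $\log\kappa$ and the number of digits required. We show that this guarantee is lost when a solver sees only a merit function without slack variables. There are smooth strongly convex functions $\varphi$, with $\log\kappa=O(N\log N)$, for which every randomized method using only local information on the natural merit function $\|\nabla\varphi\|^2$ needs $2^{\Omega(N)}$ evaluations to halve its value. The same bound holds, at relative accuracy $1/\kappa$, for strongly monotone complementarity problems and merit functions that are asymptotically well-conditioned quadratic forms in the operator value. These include the Fischer–Burmeister function and the implicit Lagrangian. If the slack variables of the natural merit function are kept, polynomially many evaluations suffice.

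**Keywords** Complementarity problems · Merit functions · Oracle complexity · Eikonal equation

**Mathematics Subject Classification (2020)** 90C33 · 90C60 · 90C25

## 1 Introduction

Let $G:\mathbb R^N\to\mathbb R^N$ be continuously differentiable. We deal with the *Nonlinear Complementarity Problem*

$$x\ge0,\quad G(x)\ge0,\quad x^\top G(x)=0, \tag{1}$$

and with the mixed complementarity problem in which all variables are free,

$$G(z)=0. \tag{2}$$

We say that $G$ has *modulus* $\mu>0$ and *condition number* $\kappa$ if $v^\top G'(x)v\ge\mu\|v\|^2$ and $\|G'(x)\|\le\kappa\mu$ for all $x,v$. Both problems then have a unique solution.

Andreani, Júdice, Martínez and Patrício [2] write such problems as square systems with sign constraints and minimize the sum of the squared equations (see also [16]). For (1) and (2), this *natural merit function* is, respectively,

$$\Phi(x,w)=\|G(x)-w\|^2+\sum_{i=1}^N(x_iw_i)^2,\qquad x,w\ge0, \tag{3}$$

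$$f(z)=\|G(z)\|^2. \tag{4}$$

They prove that a stationary point is a solution if the Jacobian of the system is nonsingular there, or if monotonicity and boundedness assumptions hold. Similar theorems are known for many merit functions without slack variables,

$$\Psi(x)=\psi(x,G(x)), \tag{5}$$

such as the Fischer–Burmeister function [10], the regularized gap function [11] and the implicit Lagrangian [15]. See [9] for an account.

The motivation in [2] is to know what happens when the merit function is handed to a general-purpose minimization code. Theorems on stationary points say that the code will not stop at a wrong answer. We ask whether it can be as efficient as a method designed for the original problem.

A *merit method* chooses points one after another, possibly at random. At each point it receives the germ of the merit function, which includes the value and all existing derivatives. It has unlimited computing power and knows the problem class, but has no other access to $G$. Its output counts as an evaluated point. Gradient, quasi-Newton, Newton, tensor, direct search and multistart methods applied to the merit function are all of this kind. Methods that read $G$ or $G'$ separately, such as Gauss–Newton, are not.

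We prove the following worst-case bounds, for success probability $1/2$.

1. Let $G$ be the gradient of a smooth strongly convex function. A merit method needs $2^{\Omega(N)}$ evaluations to halve (4), with $\log\kappa=O(N\log N)$. It needs $\kappa^{\Omega(1)}$ evaluations as soon as $N\ge(\log\kappa)^2$. In contrast, $O(N^2\log\kappa)$ evaluations of $G$ suffice (Theorem 2, Proposition 1 and Corollary 1).
2. The exponential bound carries over to strongly monotone problems (1), at relative accuracy $1/\kappa$. It applies to every merit function (5) that converges to a well-conditioned quadratic form in $G(x)$ under rescaling (Theorem 3).
3. For (3), polynomially many evaluations suffice. After $w$ is eliminated by exact minimization, exponentially many are needed (Corollary 2).

Several earlier results are related. Boulmezaoud, Cieutat and Daniilidis [4] showed that a $C^2$ convex function that is bounded below is determined, up to a constant, by the norm of its gradient. Nonsmooth and robust versions appear in [18] and [7]. Thus (4) contains all the information about a convex problem, and Theorem 2 says that this information cannot be extracted efficiently. The values of the convex function itself are known to allow polynomial complexity [17].

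Yue, Fang and Lin [20] gave sharp first-order lower bounds for general functions satisfying Polyak's gradient inequality [19], in a dimension that grows with the number of steps. Ahmadi and Hall [1] proved conditional hardness for certain functions without spurious critical points. Superpolynomial query bounds are also known for Brouwer [12] and Tarski [6] fixed points. In those results the underlying problem is hard. Here it is easy, and the whole difficulty comes from the reformulation. We know of no earlier exponential separation of this kind.

**Notation**

The symbol $\|\cdot\|$ stands for the Euclidean norm of vectors, the spectral norm of matrices and the Frobenius norm of higher order tensors. *Smooth* means $C^\infty$. The letter $C$ denotes positive absolute constants, which may differ between occurrences.

We fix a smooth even function $\beta:\mathbb R\to[0,1]$ that is nonincreasing in $|t|$, equals $1$ for $|t|\le2$ and equals $0$ for $|t|\ge3$.

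## 2 Strongly convex problems and the natural merit function

Let $\mathcal C(N,\kappa)$ be the class of smooth functions $\varphi:\mathbb R^N\to\mathbb R$ whose minimizer lies in the unit ball and which satisfy, everywhere,

$$I\preceq\nabla^2\varphi\preceq\kappa I,\qquad\|\nabla^3\varphi\|\le\kappa .$$

The natural merit function $f=\|\nabla\varphi\|^2$ satisfies $\|\nabla f\|^2\ge4f$. Hence its only stationary point is the solution.

The lower bound is obtained in three stages. We first describe a hard search game. We then encode the game in a Lyapunov function of a strongly convex gradient flow. Finally, we show that any such Lyapunov function can be made to appear as a natural merit function in one more variable.

Fix integers $K\ge6$ and $d\ge1$, and let $n=Kd$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_d$ of size $K$, and write $k(i)=k$ if $i\in I_k$.

We need random functions on $\mathbb R^m$, $0\le m<n$, that are unpredictable at every point. We use the familiar device of diagonally shifted grids (see, for example, [5]). For $j=0,\dots,n-1$, consider the closed unit cubes of the grid $(j/n)\mathbf 1+\mathbb Z^m$. To each cube $\mathcal B$ attach a smooth product function $\chi_{\mathcal B}$ with values in $[0,1]$. It is supported in the interior of $\mathcal B$ and equals $1$ at the points of $\mathcal B$ at distance at least $1/(2n)$ from the boundary. Its partial derivatives of order $\ell$ can be taken to be $O_\ell(n^\ell)$. Put

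$$\Theta=\sum_{\mathcal B}\xi_{\mathcal B}\chi_{\mathcal B},$$

where the $\xi_{\mathcal B}$ are independent and uniform on $[0,16]$. If $m=0$, each grid has one cube and $\chi_{\mathcal B}=1$.

A real number is at distance less than $1/(2n)$ from $j/n+\mathbb Z$ for at most one $j$. Since $m<n$, at every point some $\chi_{\mathcal B}$ equals $1$. At most $n$ of these functions are nonzero near any point. So there is a deterministic number $P=n^C$ that bounds $\Theta$, $\|\nabla\Theta\|_1$ and the norms of all derivatives of $\Theta$ up to order six.

Let $b=10KP$. For $u,u'\in\mathbb R^n$ and $1\le k\le d+1$, define

$$S_ku=\big(b^{\,k-k(j)}u_j\big)_{j:\,k(j)<k},\qquad D_k(u,u')=\|S_k(u-u')\|_\infty .$$

Then $D_1=0$ and

$$D_{k+1}(u,u')=b\max\Big\{D_k(u,u'),\ \max_{i\in I_k}|u_i-u_i'|\Big\}. \tag{6}$$

Take independent random functions $\Theta_1,\dots,\Theta_n$ as above, in the appropriate dimensions, and set

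$$\Gamma_i(u)=\Theta_i(S_{k(i)}u),\qquad r_i(u)=u_i-\Gamma_i(u).$$

The *scanning oracle* answers a query $u$ by running through $i=n,n-1,\dots,1$. At index $i$ it reveals the coefficients of $\Theta_i$ for all cubes containing $S_{k(i)}u$. These determine $\Gamma_i$ near $u$. It then stops if $|r_i(u)|>3$. The query is *winning* if $|r_i(u)|\le3$ for all $i$.

Each new guess for one block forces the player to solve all later blocks again, much as in the recursive oracle problems of [3].

**Lemma 1** *A strategy making $T$ queries to the scanning oracle makes a winning query with probability at most $T(3/K)^d$.*

*Proof* By conditioning on its random choices, we may assume that the strategy is deterministic. A query *reaches* $i$ if $|r_j|\le3$ for all $j>i$. It *passes* block $k$ if $|r_j|\le3$ whenever $k(j)\ge k$. Every query passes block $d+1$.

Let $A_k$ be the largest size of a set of queries that pass block $k$ and have pairwise $D_k$-distance greater than $5K$. Then $A_1$ is the indicator of a win, and $A_{d+1}\le T$. It suffices to prove

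$$K\,\mathbb EA_k\le3\,\mathbb EA_{k+1},\qquad k=1,\dots,d. \tag{7}$$

Fix $k$, and call a query *relevant* if it passes block $k+1$. A *trial* is a pair $(u,i)$, with $i\in I_k$, such that the query $u$ reaches $i$ and $D_k(u,u')>1$ for every earlier query $u'$ that reached $i$. The trial *fails* if $|r_i(u)|>4$. Let $F$ be the number of trials and $F'$ the number of failed trials.

When the scan arrives at $i$, the history determines whether $(u,i)$ is a trial. If it is, take a cube with $\chi_{\mathcal B}(S_ku)=1$. This cube has $\ell_\infty$-diameter at most $1$, so its coefficient in $\Theta_i$ has not been revealed. Given the history and all other coefficients, that coefficient is uniform on $[0,16]$. The trial therefore fails with conditional probability at least $1/2$, and $\mathbb EF\le2\,\mathbb EF'$.

Consider two different failed trials $(u,i)$ and $(u',i')$. They belong to different relevant queries. If $i=i'$, then $D_k(u,u')>1$, so $D_{k+1}(u,u')>b$. If $i'<i$, then $|r_i(u')|\le3$ and $|r_i(u)|>4$, so (6) gives

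$$1<|u_i-u_i'|+PD_k(u,u')\le\frac{2P}{b}D_{k+1}(u,u').$$

In both cases $D_{k+1}(u,u')>5K$. Hence $F'\le A_{k+1}$, and

$$\mathbb EF\le2\,\mathbb EA_{k+1}. \tag{8}$$

Now take a set of queries attaining $A_k$. Around each member $u$, consider the $K$ shells

$$\{v:\ j<D_k(v,u)\le j+1\},\qquad j=0,2,\dots,2K-2.$$

There are two cases.

Case 1: every shell contains a relevant query. Choose one from each shell. Taken over all members $u$ in this case, the chosen queries have pairwise $D_k$-distance greater than $1$. Their pairwise $D_{k+1}$-distance therefore exceeds $5K$. So at most $A_{k+1}/K$ members are in Case 1.

Case 2: the shell with some index $j$ contains no relevant query. For each $i\in I_k$, let $v$ be the first query in the ball $D_k(\cdot,u)\le j$ that reaches $i$. It exists because $u$ reaches $i$. Any earlier query reaching $i$ is relevant and lies outside the ball, so its distance from $u$ exceeds $j+1$. Thus $(v,i)$ is a trial. The balls of different members are disjoint, so at most $F/K$ members are in Case 2.

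Consequently $KA_k\le A_{k+1}+F$, and (7) follows from (8). □

We next turn the game into a Lyapunov function. Given $Q\ge n+1$, call a triple $(g,h,\rho)$ of smooth functions on $\mathbb R^n$ *$Q$-admissible* if, on the ball $\|y\|\le3$, the three functions and their derivatives up to order six have norm at most $Q$, and

$$\nabla^2g\succeq I,\qquad\|\nabla g(0)\|\le\tfrac14,\qquad\rho\ge0,\qquad\nabla h^\top\nabla g+\rho\ge1/Q. \tag{9}$$

Thus $h$ decreases strictly along $-\nabla g$ wherever $\rho=0$. The construction below makes later blocks move much faster than earlier ones while giving them much smaller weights. This is the usual treatment of cascades in contraction analysis [13].

**Lemma 2** *There are a number $Q=n^{Cd}\ge K^d$ and a positive diagonal matrix $\Sigma$, both deterministic, such that every outcome of $\Theta_1,\dots,\Theta_n$ yields a $Q$-admissible triple with the following properties. The answer of the scanning oracle at $u$ determines the germ of $h$ at $\Sigma u$. If $u$ is not winning, then $\rho$ vanishes near $\Sigma u$.*

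*Proof* Put $\nu=1/(8P)$, $\alpha=\nu/(4KPb^2)$ and $\lambda=8Pb$. Define

$$\hat g(u)=\sum_{i=1}^n\alpha^{k(i)}\Big(\sqrt{1+r_i(u)^2}+\frac\nu2u_i^2\Big).$$

The function $\sqrt{1+t^2}$ is convex with slope at most $1$ in absolute value. Also, $KP\sum_{l\ge1}(\alpha b^2)^l\le\nu/2$. Therefore

$$v^\top\nabla^2\hat g\,v\ge\sum_i\alpha^{k(i)}\big(\nu v_i^2-P\|S_{k(i)}v\|^2\big)\ge\frac\nu2\sum_i\alpha^{k(i)}v_i^2. \tag{10}$$

Let $\gamma_i=\alpha^{-k(i)}\partial_i\hat g$. The same geometric sum gives

$$\gamma_i=\frac{r_i}{\sqrt{1+r_i^2}}+\nu u_i+e_i,\qquad|e_i|\le\frac\nu2\le\frac1{16}.$$

Since $u_i=r_i+\Gamma_i$ and $0\le\nu\Gamma_i\le1/8$, we obtain

$$|r_i|\ge1\ \Rightarrow\ \operatorname{sign}(r_i)\gamma_i\ge\tfrac12,\qquad\qquad|u_i|\le6P\ \Rightarrow\ |\gamma_i|\le2. \tag{11}$$

Introduce the variables $y_i=(\alpha/\lambda)^{k(i)/2}u_i$, and let $g(y)=\hat g(u)$. By (10), $\nabla^2g\succeq(\nu\lambda/2)I\succeq I$. A dot will denote differentiation along $\dot y=\nabla g(y)$, that is, along $\dot u_i=\lambda^{k(i)}\gamma_i$.

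Define $n$ further residuals by $r_{n+j}=u_j/(2P)$. We claim that

$$|r_i|\ge1\ \Rightarrow\ \operatorname{sign}(r_i)\,\dot r_i\ge\tfrac14,\qquad\text{provided that }i>n\text{ or }\|u\|_\infty\le6P. \tag{12}$$

If $|r_{n+j}|\ge1$, then $r_j$ has the sign of $u_j$ and $|r_j|\ge1$, so the claim follows from (11). If $i\in I_k$ and $\|u\|_\infty\le6P$, then

$$|\dot\Gamma_i|\le P\|S_k\dot u\|_\infty\le2Pb\lambda^{k-1}=\lambda^k/4,$$

and the claim again follows from (11).

Fix a smooth, positive, even function $\pi$ that is nonincreasing in $|t|$, equals $1$ for $|t|\le1$ and equals $1/|t|$ for $|t|\ge2$. Set

$$h=-\sum_{i=1}^{2n}\pi(r_i)\prod_{j=i+1}^{2n}\beta(r_j),\qquad\rho=\prod_{j=1}^{2n}\beta(r_j).$$

If $\|u\|_\infty>6P$, the products with $i\le n$ vanish near $u$. In every case, (12) shows that each factor of each remaining product has a nonpositive derivative. All factors are nonnegative, so $\dot h\ge0$.

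If $\rho<1$, let $i$ be the largest index with $|r_i|>2$. Then $\beta(r_j)=1$ for $j>i$, and (12) applies to $i$. Hence $\dot h\ge1/(4r_i^2)$.

Choose a deterministic $R=n^{Cd}$ with $R\ge4\|\nabla g(0)\|$. Replace the three functions by $g(Ry)/R^2$, $h(Ry)$ and $\rho(Ry)$. This preserves the Hessian of $g$ and the product $\nabla h^\top\nabla g$ at corresponding points. On the ball of radius $3$, the residuals, the three functions and their derivatives up to order six are bounded by $n^{Cd}$. So the triple is $Q$-admissible for some $Q=n^{Cd}$. Let $\Sigma$ be the matrix that takes $u$ to the final variable $y$.

Suppose that the scan of $u$ stops at $i_0$ because $|r_{i_0}(u)|>3$. Then $\beta(r_{i_0})$ vanishes near $u$, and so do $\rho$ and all terms of $h$ with $i<i_0$. The other terms involve only functions that are known or have been revealed. If $u$ is winning, all the $\Gamma_i$ are revealed near $u$. □

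To prescribe the natural merit function of a gradient map, one must solve an eikonal equation while preserving convexity. The next lemma continues a local solution to the whole space. It uses the second order system $\ddot z=\nabla V(z)$, which is also the tool of [4]. Write $z=(y,s)\in\mathbb R^n\times\mathbb R$ and, for $0<\eta\le1$, put

$$q(z)=\|y\|^2+s^2/\eta^2,\qquad E=\{z:\ q(z)\le1\}.$$

**Lemma 3** *Let $0<\mu\le1\le\Lambda$. Let $\varphi^0$ be smooth near $E$, with*

$$\mu I\preceq\nabla^2\varphi^0\preceq\Lambda I\ \text{ and }\ \|\nabla^3\varphi^0\|\le\Lambda\ \text{ on }E,\qquad\nabla q^\top\nabla\varphi^0\ge1\ \text{ on }\partial E.$$

*Let $V_0$ be smooth on $\mathbb R^{n+1}$, equal to $\frac12\|\nabla\varphi^0\|^2$ near $E$, with derivatives of orders one to three bounded by $\Lambda$. Then there are a smooth function $\omega\ge0$, depending only on $\eta,\mu,\Lambda$, and a smooth function $\varphi$ on $\mathbb R^{n+1}$, equal to $\varphi^0$ on $E$, such that*

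$$\tfrac12\|\nabla\varphi\|^2=V_0+\omega(q),\qquad\nabla^2\varphi\succeq\frac\mu2I,\qquad\|\nabla^2\varphi\|,\|\nabla^3\varphi\|\le\Big(\frac{2n\Lambda}{\eta\mu}\Big)^C.$$

*Proof* Let $\theta=\eta\mu/(24\Lambda)$. Take $\omega$ smooth and convex, with $\omega=0$ on $(-\infty,1+\theta]$, $\omega'=\Lambda$ on $[1+2\theta,\infty)$, and $|\omega^{(j)}|\le C\Lambda\theta^{1-j}$ for $j=2,3$. Put $V=V_0+\omega(q)$. Since $\nabla^2q\succeq2I$,

$$\nabla^2V\succeq-\Lambda I\ \text{ everywhere},\qquad\nabla^2V\succeq I\ \text{ where }q\ge1+2\theta. \tag{13}$$

Moreover, $\|\nabla^2V\|,\|\nabla^3V\|\le L^2$ for some $L$ with $\Lambda\le L\le(2n\Lambda/(\eta\mu))^C$.

For $\sigma\in\partial E$ and $t\ge0$, let $Z(\sigma,t)$ solve

$$\ddot Z=\nabla V(Z),\qquad Z(\sigma,0)=\sigma,\qquad\dot Z(\sigma,0)=\nabla\varphi^0(\sigma).$$

The solution exists for all $t$ because $\nabla V$ is Lipschitz continuous.

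We first show that the trajectories move outwards. Along them,

$$\ddot q\ge\omega'(q)\|\nabla q\|^2-\Lambda\|\nabla q\|,\qquad2\sqrt q\le\|\nabla q\|\le2\sqrt q/\eta.$$

Hence $\ddot q\ge0$ where $q\ge1+2\theta$, and $\ddot q\ge-3\Lambda/\eta$ everywhere. As $\dot q(0)\ge1$, we get $\dot q\ge1/2$ on $[0,4\theta]$, and so $q\ge1+2\theta$ at time $4\theta$. It follows that

$$q(Z(\sigma,t))\ge1+t/2\qquad\text{for all }t\ge0. \tag{14}$$

Next, let the symmetric matrix $J(t)$ solve

$$\dot J=\nabla^2V(Z)-J^2,\qquad J(0)=\nabla^2\varphi^0(\sigma).$$

Almost everywhere, its largest eigenvalue satisfies $\dot\lambda_{\max}\le L^2-\lambda_{\max}^2$. While its smallest eigenvalue lies in $[0,1]$, (13) and (14) give $\dot\lambda_{\min}\ge-2\Lambda$ for $t\le4\theta$, and $\dot\lambda_{\min}\ge0$ afterwards. Since $8\Lambda\theta\le\mu/2$, the solution $J$ exists for all $t\ge0$ and

$$\frac\mu2I\preceq J(t)\preceq LI. \tag{15}$$

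Let $\dot X=JX$ and $X(0)=I$. Then $X$ is invertible and $\ddot X=\nabla^2V(Z)X$. Let $\xi$ be a derivative of $Z$, either in a direction tangent to $\partial E$ or with respect to $t$. It satisfies $\ddot\xi=\nabla^2V(Z)\xi$ and $\dot\xi(0)=J(0)\xi(0)$. For the time derivative, the last equality holds because $\nabla V=\nabla^2\varphi^0\nabla\varphi^0$ on $\partial E$. Therefore

$$\xi(t)=X(t)\xi(0),\qquad\dot\xi(t)=J(t)\xi(t). \tag{16}$$

The vectors $\xi(0)$ span $\mathbb R^{n+1}$, because $\nabla\varphi^0$ is transversal to $\partial E$. So $Z$ is a local diffeomorphism from $\partial E\times[0,\infty)$ to the connected set $\{q\ge1\}$. By (14) it is proper, and hence a covering map. Each point of $\partial E$ has exactly one preimage, so $Z$ is a diffeomorphism.

Define a vector field as $\nabla\varphi^0$ on $E$, and as $\dot Z(\sigma,t)$ at the point $Z(\sigma,t)$. Near $E$, the solutions of $\dot z=\nabla\varphi^0(z)$ satisfy $\ddot z=\nabla V(z)$. The field thus coincides with $\nabla\varphi^0$ near $E$, and it is smooth. By (16), its Jacobian outside $E$ is the symmetric matrix $J$. So it is the gradient of a function $\varphi$ extending $\varphi^0$, and (15) bounds the Hessian. Conservation of $\frac12\|\dot Z\|^2-V(Z)$ gives $\frac12\|\nabla\varphi\|^2=V$.

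Finally, differentiate this identity three times. Along a trajectory, $U=\nabla^3\varphi$ satisfies

$$\dot U_{ijk}=V_{ijk}-\sum_l\big(J_{il}U_{ljk}+J_{jl}U_{ilk}+J_{kl}U_{ijl}\big).$$

Hence $\frac12\frac{d}{dt}\|U\|^2\le L^2\|U\|-\frac32\mu\|U\|^2$, which yields $\|U\|\le L^2/\mu$. □

We can now show that a Lyapunov function is, up to a known transformation and outside an exceptional set, the natural merit function of a strongly convex problem. The partial derivative in the extra variable absorbs the difference between $\|\nabla g\|^2$ and the desired merit value. That derivative changes sign across a thin wall, and the norm does not show on which side of the wall a point lies.

**Theorem 1** *Let $n\ge1$ and $Q\ge n+1$. There are smooth functions $c_0,c_1$ on $\mathbb R^{n+1}$, depending only on $n$ and $Q$, with the following property. For every $Q$-admissible triple $(g,h,\rho)$ there are functions $\varphi_a\in\mathcal C(n+1,Q^C)$ and closed sets $W_a$, for $0\le a\le1$, such that:*

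*(i) each point belongs to $W_a$ for a set of values of $a$ of measure at most $1/Q$;*

*(ii) if $z=(y,s)\notin W_a$ and $\rho(y)=0$, then $f_a=\|\nabla\varphi_a\|^2$ satisfies*

$$f_a(z)=c_0(z)+c_1(z)h(y)>\max\{1,f_a(0)/2\}.$$

*Proof* Let $\varepsilon=1/(4Q^3)$. Consider the Cauchy problem

$$\partial_sg^+=\mathcal H(y,s,\nabla_yg^+),\qquad g^+(y,0)=g(y),$$

where

$$\mathcal H(y,s,p)=\sqrt{4Q^2+2\varepsilon\big(h(y)+s\rho(y)\big)-\|p\|^2}.$$

On the set $\|y\|\le3$, $|s|\le1$, $\|p\|\le Q+1$ we have $Q\le\mathcal H\le3Q$. The derivatives of $\mathcal H$ up to order six are bounded there by $Q^C$.

The method of characteristics [8, Section 3.2] integrates $y'=-\nabla_p\mathcal H$, $p'=\nabla_y\mathcal H$ from $(y_0,\nabla g(y_0))$ and sets $\nabla_yg^+(y(s),s)=p(s)$. Take $\|y_0\|\le5/2$, and let $|s|$ be at most a sufficiently small fixed power of $1/Q$. By Gronwall's inequality, the solutions stay in the set above, and their derivatives in $(y_0,s)$ up to order four are at most $Q^C$. Also, $y_0\mapsto y(s)$ is within $1/4$ of the identity in the $C^1$ norm. This map is therefore injective, its image contains a neighborhood of the ball of radius $2$, and its inverse has derivative of norm at most $4/3$.

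By the chain rule, for some $\eta=Q^{-C}$ we obtain a smooth solution $g^+$ near the cylinder

$$\mathcal Z=\{\|y\|\le2,\ |s|\le2\eta\},$$

with derivatives of orders one to four bounded by $Q^C$. It satisfies

$$\tfrac12\|\nabla g^+\|^2=2Q^2+\varepsilon(h+s\rho),\qquad Q\le\partial_sg^+\le3Q. \tag{17}$$

We claim that $g^+$ is strongly convex. At a point with $s=0$, let $p=\nabla g^+$ and $J=\nabla^2g^+$. Differentiating (17) gives $Jp=\varepsilon(\nabla h,\rho)$. Every vector can be written as $v=(\xi,0)+tp$. Using (9) and $\partial_sg^+\ge1$, we get

$$\begin{aligned}v^\top Jv&=\xi^\top\nabla^2g\,\xi+2t\varepsilon\,\xi^\top\nabla h+t^2\varepsilon\big(\nabla h^\top\nabla g+\rho\,\partial_sg^+\big)\\&\ge\|\xi\|^2-2\varepsilon Q|t|\,\|\xi\|+\frac{\varepsilon t^2}{Q}\ \ge\ \frac{\|\xi\|^2}2+\frac{t^2}{8Q^4}.\end{aligned}$$

Since $\|v\|^2\le2\|\xi\|^2+18Q^2t^2$, we have $J\succeq2\mu I$ with $\mu=1/(288Q^6)$. After replacing $\eta$ by a smaller fixed power of $1/Q$, the derivative bounds give

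$$\nabla^2g^+\succeq\mu I,\qquad\|\nabla_yg^+(y,s)-\nabla g(y)\|\le\tfrac18\qquad\text{on }\mathcal Z. \tag{18}$$

Let $g^-(y,s)=g^+(y,-s)$ and $\Delta=(g^+-g^-)/2$. Put $\zeta=\eta^2/(96Q)$ and $\delta=\zeta/(2Q)$. Fix a smooth convex function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\ge1$, and define

$$\varphi^0=\frac{g^++g^-}2+\delta\,\vartheta\Big(\frac{\Delta-\zeta a}\delta\Big),\qquad W_a=\{z:\ q(z)\le3,\ |\Delta(z)-\zeta a|\le\delta\}.$$

Statement (i) holds because $2\delta/\zeta=1/Q$.

The gradient of $\varphi^0$ is a convex combination of $\nabla g^+$ and $\nabla g^-$. It equals one of them when $|\Delta-\zeta a|>\delta$. The Hessian is the same combination of the two Hessians, plus a positive semidefinite matrix. Hence $\nabla^2\varphi^0\succeq\mu I$ on $\mathcal Z$. The derivatives of $\varphi^0$ of orders one to four are at most $Q^C$.

We now check the boundary condition of Lemma 3. On $\partial E$, (9) and (18) give

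$$y^\top\nabla_y\varphi^0\ge\|y\|^2-\tfrac38.$$

By (17), $\Delta$ has the sign of $s$ and $|\Delta|\ge|s|$. If $|s|>2\zeta$, it follows that $s\,\partial_s\varphi^0\ge|s|\ge s^2$. If $|s|\le2\zeta$, then $|s\,\partial_s\varphi^0|/\eta^2$ and $s^2/\eta^2$ are both at most $1/16$. In either case,

$$\tfrac12\nabla q^\top\nabla\varphi^0=y^\top\nabla_y\varphi^0+\frac{s\,\partial_s\varphi^0}{\eta^2}\ge q-\frac38-\frac18=\frac12 .$$

In particular, the minimizer of $\varphi^0$ over $E$ is interior to $E$, which is contained in the unit ball.

Apply Lemma 3 to

$$V_0=2Q^2+\beta(q)\big(\tfrac12\|\nabla\varphi^0\|^2-2Q^2\big),$$

with $\Lambda$ a fixed power of $Q$. Let $\varphi_a$ be the resulting function multiplied by $2/\mu$. Then $\varphi_a\in\mathcal C(n+1,Q^C)$. If $z\notin W_a$ and $\rho(y)=0$, (17) gives

$$f_a(z)=\frac4{\mu^2}\Big(4Q^2+2\omega(q)+2\varepsilon\beta(q)h(y)\Big)\ge\frac4{\mu^2}(4Q^2-1).$$

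This formula defines $c_0$ and $c_1$. Since $f_a(0)\le(4/\mu^2)(4Q^2+1)$, statement (ii) follows. □

Our main result is obtained by combining the three stages.

**Theorem 2** *There is an absolute constant $C_1$ with the following property. Let $K\ge6$, $d\ge1$ and $N\ge Kd+1$ be integers, and let $\kappa=(Kd)^{C_1d}$. There is a probability distribution on $\mathcal C(N,\kappa)$ such that every merit method making $T$ evaluations of $f=\|\nabla\varphi\|^2$ evaluates a point with*

$$f(z)\le\max\{1,f(0)/2\} \tag{19}$$

*with probability at most $2T(3/K)^d$.*

*Proof* We may assume that $N=Kd+1$. Indeed, further variables $z'$ can be included by adding $\|z'\|^2/2$ to $\varphi$, which adds the known nonnegative term $\|z'\|^2$ to $f$. We may also assume that the method is deterministic.

Draw the triple of Lemma 2. Independently, draw $a$ uniformly from $[0,1]$, and take the function $\varphi_a$ of Theorem 1.

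Run the method on the function $\tilde f=c_0+c_1h$, which does not depend on $a$. By Lemma 2, each evaluation of $\tilde f$ can be simulated by one query to the scanning oracle. By Lemma 1, except with probability $T(3/K)^d$, none of these queries is winning. In that case $\rho$ vanishes near the $y$-component of every evaluated point.

Given $\Theta_1,\dots,\Theta_n$, the evaluated points are fixed. By Theorem 1(i), the probability that one of them lies in $W_a$ is at most $T/Q\le T(3/K)^d$.

Suppose that neither event occurs. As $W_a$ is closed, Theorem 1(ii) shows that $f_a=\tilde f$ near every evaluated point. The runs on $f_a$ and on $\tilde f$ are then identical, and no evaluated point satisfies (19). □

For comparison, we record two upper bounds. They are standard consequences of the methods of Polyak [19] and Lüthi [14].

**Proposition 1**

*(i) Let $\varphi\in\mathcal C(N,\kappa)$ and $f=\|\nabla\varphi\|^2$. The iteration $z^{k+1}=z^k-\nabla f(z^k)/(6\kappa^2)$, started at $z^0=0$, satisfies $f(z^{k+1})\le\big(1-1/(3\kappa^2)\big)f(z^k)$.*

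*(ii) Let $G$ have known modulus $\mu$ and condition number $\kappa$, and let $x^*$ solve (1) or (2). Let $x^0$ be given, with $x^0\ge0$ in the case of (1), and let $0<\epsilon\le1/2$. Within $O(N^2\log(\kappa/\epsilon))$ evaluations of $G$, the ellipsoid method evaluates a point with $\|x-x^*\|\le\epsilon\|G(x^0)\|/\mu$.*

*Proof* (i) By induction, $\|\nabla\varphi(z^k)\|\le\kappa$, so the step has length at most $1/3$. Along the step, $\|\nabla\varphi\|\le2\kappa$ and $\|\nabla^2f\|\le6\kappa^2$. Hence $f$ decreases by at least $\|\nabla f\|^2/(12\kappa^2)\ge f/(3\kappa^2)$.

(ii) Every $x$ satisfying the sign constraints, if there are any, obeys $G(x)^\top(x-x^*)\ge\mu\|x-x^*\|^2$. Thus $R=\|G(x^0)\|/\mu\ge\|x^0-x^*\|$. Let $\mathcal X$ be the set of such points within distance $2R$ of $x^0$. On $\mathcal X$ we have $\|G\|\le3\kappa\mu R$.

Start from the ball of radius $2R$ around $x^0$. If the current center $x$ is outside $\mathcal X$, cut with a violated constraint. Otherwise cut with $G(x)$. As long as every evaluated center is farther than $\epsilon R$ from $x^*$, no cut removes a point of

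$$\{x':\ x'\ge x^*,\ \|x'-x^*\|\le\epsilon^2R/(3\kappa)\}.$$

This set occupies the fraction $(\epsilon^2/(12\kappa))^N$ of the initial ball. Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2N+2)}$, and the bound follows. □

**Corollary 1** *Consider the task of evaluating a point with $f(z)\le f(0)/2$, with probability at least $1/2$, for every $\varphi\in\mathcal C(N,\kappa)$, where $\kappa\ge2$.*

*(i) $O(N^2\log\kappa)$ evaluations of $\nabla\varphi$ suffice.*

*(ii) If $N\ge7$ and $\kappa\ge N^{C_1N}$, a merit method needs at least $2^{\lfloor(N-1)/6\rfloor-2}$ evaluations.*

*(iii) There is an absolute constant $c>0$ such that, for all large $\kappa$ and all $N\ge(\log\kappa)^2$, the best merit method needs between $\kappa^c$ and $3\kappa^2$ evaluations.*

*Proof* For (i), take $\epsilon=1/(2\kappa)$ in Proposition 1(ii). For (ii), take $K=6$ and $d=\lfloor(N-1)/6\rfloor$ in Theorem 2.

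For (iii), let $K=d$ be the largest integer with $d^{2C_1d}\le\kappa$. Then $d\log d$ has the order of $\log\kappa$. For large $\kappa$ this gives $d^2+1\le N$ and $(d/3)^d/4\ge\kappa^c$. The upper bound follows from Proposition 1(i). □

## 3 Other merit functions and the role of slack variables

One could hope to avoid the lower bound by a better choice of $\psi$ in (5). We show that none of the usual choices helps.

Call $\psi$ *regular*, with positive definite matrix $B$, if there are points $\bar x^j>0$ and positive numbers $\sigma_j,\tau_j,\gamma_j$ such that $\sigma_j/\min_i\bar x_i^j\to0$ and

$$\gamma_j\,\psi(\bar x^j+\sigma_jz,\ \tau_jp)\longrightarrow p^\top Bp$$

in the $C^1$ norm on compact subsets of $\{(z,p):p\ne0\}$.

Suppose that, near a point $(\bar x,0)$ with $\bar x>0$, the function $\psi$ is nonnegative, is of class $C^2$ and vanishes for $p=0$. Then its gradient vanishes for $p=0$, so only the $pp$-block of its Hessian at $(\bar x,0)$ can be nonzero. If that block is positive definite, Taylor's formula shows that $\psi$ is regular, with $\sigma_j=\tau_j=1/j$ and $\gamma_j=j^2$.

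With $\bar x=\mathbf 1$ and $B$ a multiple of the identity, this criterion covers

$$\sum_i\min\{x_i,p_i\}^2\qquad\text{and}\qquad\sum_i\Big(\sqrt{x_i^2+p_i^2}-x_i-p_i\Big)^2.$$

It also covers the implicit Lagrangian and the regularized gap function, which are positive multiples of $\|p\|^2$ near $(\mathbf 1,0)$.

**Theorem 3** *There is an absolute constant $C_2$ with the following property. Let $K\ge6$, $d\ge1$ and $N\ge Kd+1$ be integers. Let $\psi$ be regular with matrix $B$, and put $\hat\kappa=\|B\|\,\|B^{-1}\|\,(Kd)^{C_2d}$. There are $\bar x>0$, $\mu>0$ and a probability distribution on $C^1$ maps $G:\mathbb R^N\to\mathbb R^N$ with modulus $\mu$ and condition number $\hat\kappa$ such that:*

*(i) the solution $x^*$ of (1) is positive;*

*(ii) every merit method making $T$ evaluations of $\psi(x,G(x))$ evaluates a point with*

$$\|x-x^*\|\le\|\bar x-x^*\|/\hat\kappa \tag{20}$$

*with probability at most $2T(3/K)^d$.*

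*Proof* Take $\varphi$, $f$ and $\kappa$ from Theorem 2, and set $G_1(z)=\nabla\varphi(2\kappa z)/(2\kappa)$. This map has modulus $1$ and condition number $\kappa$. It satisfies $\|G_1(0)\|\le1/2$, and its zero $z^*$ satisfies $\|z^*\|\le1/(2\kappa)$.

Regularity gives no control of $\psi$ far from the points $\bar x^j$. We therefore first make the map independent of $\varphi$ outside a ball.

Write $r=\|z\|$ and $e=z/r$, and let $c=\beta(r)\,e^\top G_1$. For $r\ge1$ we have $e^\top G_1\ge1/2$. In that region, $c$, $\|\nabla c\|$ and $\|(\beta G_1)'\|$ are bounded by some $\kappa_1=C\kappa\ge1$. Let $M=18\kappa_1^2$ and

$$\omega(r)=Mr\exp\Big(-\frac1{M(r-1)}\Big)\ \text{ for }r>1,\qquad\omega(r)=0\ \text{ for }r\le1.$$

Define $G_2=G_1$ for $r\le1$, and

$$G_2=\beta(r)G_1+te,\qquad t=S-c,\qquad S=\sqrt{c^2+\omega^2}\qquad\text{for }r>1.$$

The map $G_2$ is smooth, equals $\omega(r)e$ for $r\ge3$, and satisfies

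$$\|G_2\|^2=\beta(r)^2\|G_1\|^2+\omega(r)^2. \tag{21}$$

For $r>1$ we have $0\le t\le\omega\le S$. For a unit vector $v$, with $v_e=e^\top v$,

$$v^\top G_2'v=v^\top(\beta G_1)'v+\frac{\omega\omega'}Sv_e^2-\frac tS\,v_e\,\nabla c^\top v+\frac tr(1-v_e^2). \tag{22}$$

Case 1: $1<r\le1+1/M$. Here $\beta=1$, $\omega'\ge M\omega$ and $S\ge1/2$. The two middle terms of (22) add up to at least

$$\frac{M\omega^2v_e^2-\kappa_1\omega|v_e|}{S}\ge-\frac{\kappa_1^2}{4MS}\ge-\frac12 .$$

So (22) is at least $1/2$.

Case 2: $r>1+1/M$. Here $\omega\ge Mr/3\ge2c$ and $\omega'\ge M/3$. Therefore $\omega\omega'/S\ge M/6$ and $t/r\ge M/6$. So (22) is at least $M/6-2\kappa_1\ge1$.

Thus $G_2$ has modulus $1/2$. Since $\omega'\le CM^2$ and $t/r\le M$, we also have $\|G_2'\|\le C\kappa^4$.

We next correct the difference between $\psi$ and a quadratic form. The functions

$$\psi_j(z,p)=\gamma_j\,\psi\big(\bar x^j+\sigma_jB^{1/2}z,\ \tau_jB^{-1/2}p\big)$$

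converge to $\|p\|^2$ in $C^1$ on compact subsets of $\{p\ne0\}$. Let $R'$ be a strict upper bound for $\|G_2\|$ on the ball of radius $4$, independent of $\varphi$. Fix a smooth function $\chi(z,p)$, compactly supported in $\{p\ne0\}$, that equals $1$ when $\|z\|\le4$ and $1/(4\kappa)\le\|p\|\le R'$.

For large $j$ and $(z,p)$ near the support of $\chi$, the equation $\psi_j(z,\ell p)=\|p\|^2$ has a unique solution $\ell=\ell_j(z,p)$ in $[1/2,2]$. By the implicit function theorem, $\ell_j\to1$ in $C^1$ there. Put

$$G_3(z)=\Big(1+\chi\big(z,G_2(z)\big)\big[\ell_j\big(z,G_2(z)\big)-1\big]\Big)G_2(z).$$

Fix $j$ so large that, for every $\varphi$, we have $\|G_3'-G_2'\|\le1/4$ and $\bar x^j+\sigma_jB^{1/2}z^*>0$. Then $G_3$ has modulus $1/4$ and vanishes at $z^*$. Finally, let $\bar x=\bar x^j$ and

$$G(x)=\tau_jB^{-1/2}G_3(z),\qquad\text{where }x=\bar x+\sigma_jB^{1/2}z.$$

The Jacobian of $G$ is $(\tau_j/\sigma_j)B^{-1/2}G_3'B^{-1/2}$. So $G$ has a modulus independent of $\varphi$, and it has condition number $\hat\kappa$ if $C_2$ is large enough. Its zero is positive, and hence it is the solution of (1). This proves (i).

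Given a merit method for $\psi(x,G(x))$, we simulate each evaluation at $x$ by one evaluation of $f$ at $2\kappa z$. If $\|z\|>3$, the required germ does not depend on $\varphi$. If $\|z\|\le3$ and $f(2\kappa z)>1$, then (21) gives $\|G_2(z)\|>1/(4\kappa)$. In that case

$$\gamma_j\,\psi(x,G(x))=\psi_j(z,G_3(z))=\|G_2(z)\|^2$$

in a neighborhood, and by (21) this germ is determined by the germ of $f$. The simulation is therefore exact until a point with $f\le1$ is evaluated.

For $C_2$ large enough, (20) implies $\|z-z^*\|\le\|z^*\|/(2\kappa)$, and so $f(2\kappa z)\le1/4$. Thus, whenever the given method attains (20), the simulating method attains (19). Statement (ii) now follows from Theorem 2. □

The function (3) is not of the form (5), and it behaves differently. Minimizing it over $w\ge0$ gives

$$\Phi_{\min}(x)=\sum_{i=1}^N\Big(\min\{G_i(x),0\}^2+\frac{x_i^2}{1+x_i^2}\max\{G_i(x),0\}^2\Big).$$

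**Corollary 2** *Let $N\ge7$ and $\hat\kappa=N^{C_2N}$. Consider problems (1) with known modulus, condition number $\hat\kappa$, a positive solution and a given point $\bar x>0$. A merit method for $\Phi$ can attain (20) with $O(N^3\log N)$ evaluations. A merit method for $\Phi_{\min}$ that attains (20) with probability at least $1/2$ on all these problems needs at least $2^{\lfloor(N-1)/6\rfloor-2}$ evaluations.*

*Proof* We have $\nabla_w\Phi(x,0)=-2G(x)$, so a merit method for $\Phi$ can run the ellipsoid method. Since $G(x^*)=0$, we have $\|G(\bar x)\|/\mu\le\hat\kappa\|\bar x-x^*\|$. Proposition 1(ii) with $\epsilon=\hat\kappa^{-2}$ gives the upper bound.

The function $\psi$ that defines $\Phi_{\min}$ is regular with $B=I$, as one sees by taking $\bar x^j=j\mathbf 1$ and $\sigma_j=\tau_j=\gamma_j=1$. Theorem 3 with $K=6$ and $d=\lfloor(N-1)/6\rfloor$ gives the lower bound. □

**Remark.** The upper bound in Corollary 2 uses a method that knows the meaning of $w$. It does not assert that an existing general-purpose code minimizes $\Phi$ with polynomially many evaluations. Also, the maps of Theorem 3, unlike those of Theorem 2, need not be gradients.

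## 4 Conclusions

A merit function may have no spurious stationary point, satisfy a global gradient inequality and determine the problem uniquely, and still be exponentially harder to minimize as a black box than the problem is to solve. This happens for the natural merit function of strongly convex problems with free variables (Theorem 2). It also happens for every regular merit function of strongly monotone complementarity problems, provided that its limiting quadratic form is well conditioned (Theorem 3). The reason is that the natural merit function can imitate an essentially arbitrary Lyapunov function of a strongly convex gradient flow (Theorem 1).

On the class $\mathcal C(N,\kappa)$ with $N\ge(\log\kappa)^2$, plain gradient descent is therefore optimal among merit methods up to the value of the exponent of $\kappa$. Higher derivatives and global search cannot make the dependence on $\kappa$ logarithmic. For sign-constrained variables, the formulation of [2] escapes the lower bound, because its slack variables expose the operator (Corollary 2). This is a new argument in favor of that formulation.

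We have not determined the best exponent in Corollary 1(iii). We also do not know whether an exponential bound holds, for nonsymmetric monotone operators, when the solver receives the Gauss–Newton matrix $G'(x)^\top G'(x)$ in addition to the merit function.

## References

1. A. A. Ahmadi and G. Hall, *On approximate computation of critical points*. arXiv:2601.21917 (2026).
2. R. Andreani, J. J. Júdice, J. M. Martínez and J. Patrício, *On the natural merit function for solving complementarity problems*. Mathematical Programming 130 (2011), pp. 211–223.
3. E. Bernstein and U. Vazirani, *Quantum complexity theory*. SIAM Journal on Computing 26 (1997), pp. 1411–1473.
4. T. Z. Boulmezaoud, P. Cieutat and A. Daniilidis, *Gradient flows, second-order gradient systems and convexity*. SIAM Journal on Optimization 28 (2018), pp. 2049–2066.
5. T. M. Chan, *Approximate nearest neighbor queries revisited*. Discrete & Computational Geometry 20 (1998), pp. 359–373.
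6. X. Chen, R. Gao, Y. Li, A. Rubinstein and M. Yannakakis, *Tarski fixed points in quasi-FPT queries*. arXiv:2610.07055 (2026).
7. A. Daniilidis and D. Drusvyatskiy, *The slope robustly determines convex functions*. Proceedings of the American Mathematical Society 151 (2023), pp. 4751–4756.
8. L. C. Evans, *Partial Differential Equations*, 2nd edition. American Mathematical Society, Providence, 2010.
9. F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.
10. A. Fischer, *A special Newton-type optimization method*. Optimization 24 (1992), pp. 269–284.
11. M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*. Mathematical Programming 53 (1992), pp. 99–110.
12. M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*. Journal of Complexity 5 (1989), pp. 379–416.
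13. W. Lohmiller and J.-J. E. Slotine, *On contraction analysis for non-linear systems*. Automatica 34 (1998), pp. 683–696.
14. H.-J. Lüthi, *On the solution of variational inequalities by the ellipsoid method*. Mathematics of Operations Research 10 (1985), pp. 515–522.
15. O. L. Mangasarian and M. V. Solodov, *Nonlinear complementarity as unconstrained and constrained minimization*. Mathematical Programming 62 (1993), pp. 277–297.
16. J. J. Moré, *Global methods for nonlinear complementarity problems*. Mathematics of Operations Research 21 (1996), pp. 589–614.
17. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.
18. P. Pérez-Aros, D. Salas and E. Vilches, *Determination of convex functions via subgradients of minimal norm*. Mathematical Programming 190 (2021), pp. 561–583.
19. B. T. Polyak, *Gradient methods for the minimisation of functionals*. USSR Computational Mathematics and Mathematical Physics 3 (1963), pp. 864–878.
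20. P. Yue, C. Fang and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*. Proceedings of the 36th Conference on Learning Theory, 2023.
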